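\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\eqtri}{\triangleq}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hcX}{\hat{\mathcal{X}}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hx}{\hat{x}}
\newcommand{\cA}{\mathcal{A}_\Delta}
\newcommand{\cW}{\mathcal{W}_\Delta}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hr}{H_{\frac{1}{1+\rho}}^{\Delta}}

\begin{document}
\title{A Correction and a Short Proof of the One-Shot Bound for Asynchronous Guessing Subject to Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

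\begin{abstract}
Kuzuoka's one-shot bound for randomized guessing of a finite source subject to distortion is revisited.
It asserts that the tilted output distributions of a single quantizer meet a R\'enyi entropy bound for every order $\rho>0$ of the modified guessing moment.
A source with four symbols shows that this assertion is false as stated.
Two corrected forms are given, with short self-contained proofs.
If the quantizer may depend on $\rho$, the bound holds without loss, and one use of Jensen's inequality replaces the original majorization argument.
If one quantizer must serve all orders, the bound holds after $\log 4$ is added to the entropy.
The asymptotic optimality of randomized guessing is retained.
\end{abstract}

\section{Introduction}
Suppose that a guesser submits queries until one of them lies within distortion $\Delta$ of a hidden random variable $X$.
The cost is measured by the $\rho$-th moment of the number of queries.
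Massey \cite{Massey} and Arikan \cite{Arikan} studied exact guessing, and Arikan and Merhav \cite{AM} allowed distortion.
In the asynchronous model of Salamatian \textit{et al.}~\cite{Sal}, no record of past queries is kept, and the queries are drawn independently from one distribution.

Kuzuoka \cite{Kuz} combined the lossy and asynchronous settings.
The one-shot theorem of that paper \cite[Theorem~1]{Kuz} states that there is a function $\pi$ such that
\begin{align}
\log\Ex\bigl[V_\rho(X|P_\pi^{(\rho)})\bigr]\leq\rho\Hr(X)\label{eq:claim}
\end{align}
\emph{for all} $\rho>0$.
Here $V_\rho$ is a modified guessing moment, $P_\pi^{(\rho)}$ is a tilt of the distribution of $\pi(X)$, and $H_\alpha^\Delta(X)$ is the least R\'enyi entropy of a reproduction within distortion $\Delta$.
The argument in \cite{Kuz} builds $\pi$ greedily, argues by contradiction that its output majorizes every competitor, and appeals to Schur concavity.

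Our aim is a simpler proof of \eqref{eq:claim}.
We do not prove the theorem with its original quantifiers, because in that form it is false.
We refute it and prove two corrected forms.

\subsection{Contributions}
All alphabets are finite, and every source symbol is assumed to have a reproduction within distortion $\Delta$.

First, we prove \eqref{eq:claim} for each real $\rho>0$, with $\pi$ depending on $\rho$ (Theorem~\ref{thm:fixed}).
The proof consists of the tilting calculation of \cite{Kuz} and one use of Jensen's inequality.
It needs no greedy ordering, majorization, or Schur concavity.

Second, we show that the dependence on $\rho$ cannot be removed, even by a randomized quantizer (Theorem~\ref{thm:counter}).

Third, we give one quantizer that serves all $\rho>0$ when $\rho\log4$ is added to the right-hand side of \eqref{eq:claim} (Theorem~\ref{thm:all}).
This recovers the conclusion of \cite{Kuz} that the lack of synchronization does not affect the guessing exponent.

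\subsection{Related Work}
The closest work is \cite{Kuz}.
The quantity $V_\rho$, its closed form, and the lossless version of \eqref{eq:claim} come from \cite{Sal}.
Saito and Matsushima \cite{SM} introduced $H_\alpha^\Delta$ for synchronous guessing.
They also use the greedy majorization claim, which \cite{Kuz} traces to \cite{SYM}.
Cohen and Merhav \cite{CM} study universal randomized guessing under distortion in the asymptotic regime.

Minimizing the Shannon entropy of a quantizer is the minimum entropy set cover problem \cite{HK}.
There the greedy rule is known to be suboptimal, though within one nat of the optimum \cite{CFJ}.
This does not by itself refute \cite[Theorem~1]{Kuz}, which allows any function $\pi$, and we know of no earlier counterexample to that theorem.

The quantizer of Theorem~\ref{thm:all} uses the folklore doubling method, in the form given by Chrobak \textit{et al.}~\cite{CKNY} for oblivious medians.
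What we add is its application to all R\'enyi orders in $(0,1)$ at once.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and states two facts on quantizers.
The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:conclude} contains closing comments, and the appendices prove the two facts.

\section{Preliminary}\label{sec:pre}
Fix a source $X\sim P_X$ on a finite set $\cX$, a finite set $\hcX$, a function $d\colon\cX\times\hcX\to[0,\infty)$, and $\Delta\geq0$.
Every set $\cA(x)\eqtri\{\hx:d(x,\hx)\leq\Delta\}$ is assumed nonempty.
Logarithms are natural.

A \emph{quantizer} is a function $\pi\colon\cX\to\hcX$ with $\pi(x)\in\cA(x)$ for all $x$, and $P_\pi$ denotes the distribution of $\pi(X)$.
The set $\cW$ consists of the channels $W$ such that $W(\cdot|x)$ is supported on $\cA(x)$ for all $x$.

\medskip
\begin{definition}[\cite{SM}]
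For $\alpha\in(0,1)$, put
\begin{align*}
H_\alpha(\hX)&\eqtri\frac{1}{1-\alpha}\log\sum_{\hx}P_{\hX}(\hx)^\alpha,\\
H_\alpha^\Delta(X)&\eqtri\inf_{W\in\cW}H_\alpha(\hX),
\end{align*}
where $\hX$ in the second line is the output of $W$ with input $X$.
\end{definition}

\medskip
According to \cite[Proposition~1]{Kuz}, one quantizer attains this infimum for all $\alpha\in(0,1)$.
The next two propositions give the sharp replacement for that claim.
Neither is needed for Theorem~\ref{thm:fixed} or Theorem~\ref{thm:counter}.

\medskip
\begin{proposition}\label{prop:four}
There is a quantizer $\pi$ such that, for all $\alpha\in(0,1)$,
\[
H_\alpha(\pi(X))\leq H_\alpha^\Delta(X)+\log4.
\]
\end{proposition}

\begin{proposition}\label{prop:sharp}
No constant smaller than $\log4$ makes Proposition~\ref{prop:four} valid for all finite sources and distortion measures.
\end{proposition}

\section{Main Results}\label{sec:results}
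\subsection{One-Shot Bounds}
Let the queries be i.i.d.\ with distribution $Q$ on $\hcX$, independently of $X$.
Given $X=x$, the index $G$ of the first query in $\cA(x)$ is geometric with success probability $q=Q(\cA(x))$.
For $\rho>0$, define
\[
G_\rho(x|Q)\eqtri\Ex[G^\rho],\quad
V_\rho(x|Q)\eqtri\Ex\left[\binom{G+\rho-1}{\rho}\right],
\]
where $\binom ab=\Gamma(a+1)/[\Gamma(b+1)\Gamma(a-b+1)]$.
Both are $+\infty$ if $q=0$, and averages over $X$ omit symbols of probability zero.
The binomial series for $(1-z)^{-1-\rho}$ at $z=1-q$ gives the formula of \cite{Sal,Kuz}:
\begin{align}
V_\rho(x|Q)=q\sum_{k\geq0}\binom{k+\rho}{k}(1-q)^k=q^{-\rho}.\label{eq:V}
\end{align}
The \emph{tilt} of a distribution $P$ on $\hcX$ is
\[
P^{(\rho)}(\hx)\eqtri\frac{P(\hx)^{1/(1+\rho)}}{\sum_{\hx'}P(\hx')^{1/(1+\rho)}}.
\]

For a given order, the bound of \cite{Kuz} holds without loss.

\medskip
\begin{theorem}\label{thm:fixed}
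For every $\rho>0$ there is a quantizer $\pi$, which may depend on $\rho$, such that
\[
\log\Ex\bigl[V_\rho(X|P_\pi^{(\rho)})\bigr]\leq\rho\Hr(X).
\]
\end{theorem}

\medskip
The two quantifiers cannot be exchanged.

\medskip
\begin{theorem}\label{thm:counter}
Let $\cX=\{0,2,4,6\}$, $\hcX=\{1,3,5\}$, $d(x,\hx)=|x-\hx|$, $\Delta=1$, and
\[
P_X=\tfrac1{400}(1,199,199,1).
\]
Then every distribution $P$ on $\hcX$ satisfies
\[
\sup_{\rho}\left\{\frac1\rho\log\Ex\bigl[V_\rho(X|P^{(\rho)})\bigr]-\Hr(X)\right\}\geq\log\frac32,
\]
even if $\rho$ ranges only over the positive integers.
In particular, no function $\pi\colon\cX\to\hcX$ satisfies \eqref{eq:claim} for all $\rho>0$.
\end{theorem}

\medskip
\begin{remark}
The error in \cite{Kuz} is step (b) in the proof of its Lemma~1.
That step assumes that the first $k$ greedily chosen distortion balls cover as much probability as any $k$ balls.
In our example the greedy rule begins with the center $3$, and its first two balls cover probability $399/400$.
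The balls centered at $1$ and $5$ cover everything.
\end{remark}

\medskip
A quantizer that is independent of $\rho$ must therefore incur a loss on some sources.
An absolute constant in the entropy suffices.

\medskip
\begin{theorem}\label{thm:all}
There is a quantizer $\pi$ such that, for all $\rho>0$,
\[
\log\Ex\bigl[V_\rho(X|P_\pi^{(\rho)})\bigr]\leq\rho\Hr(X)+\rho\log4.
\]
\end{theorem}

\medskip
Both upper bounds pass to the ordinary moment.
Put $c_\rho\eqtri\max\{1,\Gamma(1+\rho)\}$, which equals $\rho!$ for integer $\rho$.

\medskip
\begin{corollary}\label{cor:G}
Theorems~\ref{thm:fixed} and \ref{thm:all} hold with $G_\rho$ in place of $V_\rho$ if $\log c_\rho$ is added to their right-hand sides.
\end{corollary}

\subsection{Asymptotics}
Now let $X^n$ be any source on $\cX^n$, for example a stationary memoryless one.
Queries lie in $\hcX^n$, and distortion is averaged over the $n$ coordinates.
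A synchronous strategy queries the elements of $\hcX^n$ in a fixed order.
Let $G^*_{\rho,n}$ be the least $\rho$-th moment of the number of queries among such strategies.

\medskip
\begin{corollary}\label{cor:asym}
There are quantizers $\pi_n\colon\cX^n\to\hcX^n$ such that, for all $n$ and all $\rho>0$,
\[
1\leq\frac{\Ex\bigl[G_\rho(X^n|P_{\pi_n}^{(\rho)})\bigr]}{G^*_{\rho,n}}
\leq c_\rho4^\rho\bigl(1+n\log|\hcX|\bigr)^\rho.
\]
\end{corollary}

\medskip
For fixed $\rho$ the right-hand side is polynomially bounded in $n$.
Thus the tilts of a quantizer chosen independently of $\rho$ attain the synchronous optimum on the exponential scale.

\section{Proofs}\label{sec:proof}
\subsection{Proof of Theorem \ref{thm:fixed}}
Put $\alpha=1/(1+\rho)$ and $Z(\pi)=\sum_{\hx}P_\pi(\hx)^\alpha$.
Every quantizer has $\pi(X)\in\cA(X)$.
Hence \eqref{eq:V} and $1-\alpha\rho=\alpha$ give, as in \cite{Kuz},
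\begin{align}
\Ex\bigl[V_\rho(X|P_\pi^{(\rho)})\bigr]
&\leq\Ex\bigl[P_\pi^{(\rho)}(\pi(X))^{-\rho}\bigr]\nonumber\\
&=Z(\pi)^{1+\rho}=\exp\{\rho H_\alpha(\pi(X))\}.\label{eq:tilt}
\end{align}

Choose $\pi$ to minimize $Z$ among the finitely many quantizers.
A standard concavity argument shows that no channel does better.
Given $W\in\cW$ with output $\hX$, draw a random quantizer $F$ by sampling each value $F(x)$ independently from $W(\cdot|x)$.
The random number $P_F(\hx)=\sum_xP_X(x)\mathbf 1[F(x)=\hx]$ has mean $P_{\hX}(\hx)$.
By Jensen's inequality,
\[
Z(\pi)\leq\Ex[Z(F)]\leq\sum_{\hx}P_{\hX}(\hx)^\alpha.
\]
So $H_\alpha(\pi(X))\leq H_\alpha^\Delta(X)$, and \eqref{eq:tilt} gives the theorem.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:counter}}
The sets $\cA(x)$ for $x=0,2,4,6$ are $\{1\}$, $\{1,3\}$, $\{3,5\}$, and $\{5\}$.
If $P(1)=0$ or $P(5)=0$, every moment is infinite.
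Assume that both are positive.

Suppose first that $P(3)=0$.
Take $\rho=1$ and $Q=P^{(1)}$.
Since $Q(1)+Q(5)=1$, \eqref{eq:V} gives
\[
\Ex[V_1(X|Q)]=\frac1{2Q(1)}+\frac1{2Q(5)}\geq2.
\]
The quantizer that sends both $2$ and $4$ to $3$ shows that
\[
\exp H_{1/2}^\Delta(X)\leq\left(\tfrac1{20}+1+\tfrac1{20}\right)^2<\tfrac43.
\]
The difference at $\rho=1$ therefore exceeds $\log(3/2)$.

Suppose next that $P(3)>0$.
Then $P$ has full support, so $P^{(\rho)}(1)\to1/3$ as $\rho\to\infty$.
The term $x=0$ alone gives
\[
\frac1\rho\log\Ex\bigl[V_\rho(X|P^{(\rho)})\bigr]\geq-\frac{\log400}{\rho}-\log P^{(\rho)}(1),
\]
and the right-hand side tends to $\log3$.
The quantizer with range $\{1,5\}$ shows that $H_\alpha^\Delta(X)\leq\log2$ for every $\alpha\in(0,1)$.
The supremum is again at least $\log(3/2)$.
\hfill\IEEEQED

\medskip
\begin{remark}
The same source refutes \cite[Corollary~3]{Kuz}, which asserts \eqref{eq:claim} for $G_\rho$, with $\log(\rho!)$ added, for one $\pi$ and all positive integers $\rho$.
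Since $G_1=V_1$, only the case of full support needs a new argument.
There, for $x=0$, the number of queries has the law of $\lceil T\rceil$, where $T$ is exponential with rate $\lambda_\rho=-\log(1-P^{(\rho)}(1))$.
As $\lambda_\rho\to\log(3/2)<1/2$, for large $\rho$ we have
\[
\Ex\bigl[G_\rho(X|P^{(\rho)})\bigr]\geq\frac{\rho!}{400\,\lambda_\rho^{\rho}}>\rho!\,2^\rho.
\]
\end{remark}

\subsection{Proof of Theorem \ref{thm:all}}
Inequality \eqref{eq:tilt} holds for every quantizer and every $\rho>0$.
Apply it to the quantizer of Proposition~\ref{prop:four}, which is constructed in Appendix~\ref{app:four}.
\hfill\IEEEQED

\subsection{Proofs of the Corollaries}
For Corollary~\ref{cor:G}, it is enough to show that $G_\rho\leq c_\rho V_\rho$.
If $\rho\leq1$, then $\Ex[G^\rho]\leq(\Ex[G])^\rho=q^{-\rho}$.
If $\rho\geq1$, Jensen's inequality for a gamma variable of shape $k$ and unit scale gives
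\[
k^\rho\leq\frac{\Gamma(k+\rho)}{\Gamma(k)}=\Gamma(1+\rho)\binom{k+\rho-1}{\rho}.
\]
Set $k=G$ and take expectations.

For the lower bound in Corollary~\ref{cor:asym}, condition on the sequence of random queries, delete its repetitions, and append any missing elements.
The result is a synchronous strategy that needs no more queries.

For the upper bound we use Arikan's inequality \cite[Theorem~1]{Arikan}.
If $Y$ takes values in a set of size $M$, and $\cG$ is a bijection from that set to $\{1,\dots,M\}$, then for $\rho>0$,
\[
\exp\bigl\{\rho H_{\frac1{1+\rho}}(Y)\bigr\}\leq(1+\log M)^\rho\,\Ex[\cG(Y)^\rho].
\]
Let $\cG$ be an optimal synchronous ordering and let $Y$ be its first successful query.
Then $\Ex[\cG(Y)^\rho]=G^*_{\rho,n}$, and $Y$ is the output of a quantizer.
Hence
\[
\exp\bigl\{\rho\Hr(X^n)\bigr\}\leq\bigl(1+n\log|\hcX|\bigr)^\rho G^*_{\rho,n}.
\]
Now apply Corollary~\ref{cor:G} to $X^n$, with the quantizer of Theorem~\ref{thm:all}.
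\hfill\IEEEQED

\section{Concluding Remarks}\label{sec:conclude}
The bound \eqref{eq:claim} holds for each order separately, but in general no quantizer satisfies it for all orders.
Adding $\log4$ to the entropy restores a common quantizer.
We close with three comments on scope.
\begin{itemize}
\item The best constant in Theorem~\ref{thm:all} lies between $\log(3/2)$ and $\log4$.
Proposition~\ref{prop:sharp} does not determine it, because \eqref{eq:tilt} can be strict.
\item Our quantizers are defined by finite optimization problems. We make no claim that they can be computed efficiently.
\item The single-letter formula for i.i.d.\ strategies in \cite[Theorem~3]{Kuz} does not use the greedy lemma. It is unaffected by our counterexample and is not reproved here.
\end{itemize}

\appendices
\section{Proof of Proposition \ref{prop:four}}\label{app:four}
For $S\subseteq\hcX$, let $u(S)=\Pr\{\cA(X)\cap S=\emptyset\}$.
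For $k=0,1,\dots$, let $C_k$ minimize $u$ among sets of size at most $2^k$, taking $C_k=\hcX$ once $2^k\geq|\hcX|$.
Let $\pi(x)$ be any element of $\cA(x)\cap C_k$, for the least $k$ such that this set is nonempty.

Fix $W\in\cW$ with output $\hX$.
We claim that, for all $t>0$,%
\footnote{This is the classical test \cite{MOA} for $P_\pi$ to majorize the distribution obtained by cutting each mass of $P_{\hX}$ into four equal parts. Similar comparisons are used for minimum entropy couplings \cite{Compton}. We need no result from either source.}
\begin{align}
\sum_{\hx}\min\{P_\pi(\hx),t\}\leq\sum_{\hx}\min\{P_{\hX}(\hx),4t\}.\label{eq:min}
\end{align}
Put $S=\{\hx:P_{\hX}(\hx)>4t\}$.
If $S$ is empty, the right-hand side is $1$ and the claim holds.
Otherwise take the least $k$ with $2^k\geq|S|$, and put $T=C_0\cup\dots\cup C_k$.
Then $|T|<2^{k+1}<4|S|$, and
\[
\Pr\{\pi(X)\notin T\}\leq u(C_k)\leq u(S)\leq\Pr\{\hX\notin S\}.
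\]
So the left-hand side of \eqref{eq:min} is at most
\[
t|T|+\Pr\{\pi(X)\notin T\}\leq4t|S|+\Pr\{\hX\notin S\},
\]
and the last expression is the right-hand side of \eqref{eq:min}.

For $a\geq0$ and $\alpha\in(0,1)$, splitting the integral at $t=a$ gives
\[
\alpha(1-\alpha)\int_0^\infty\min\{a,t\}\,t^{\alpha-2}\,dt=a^\alpha.
\]
Integrate \eqref{eq:min} against the same weight, using $\min\{a,4t\}=4\min\{a/4,t\}$.
This yields
\[
\sum_{\hx}P_\pi(\hx)^\alpha\leq4^{1-\alpha}\sum_{\hx}P_{\hX}(\hx)^\alpha,
\]
that is, $H_\alpha(\pi(X))\leq H_\alpha(\hX)+\log4$.
Take the infimum over $W$.
\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:sharp}}
Fix $c\in(0,4)$.
We use the lower bound for online bidding \cite[Theorem~4(b)]{CKNY}, which provides an integer $m$ with the following property.
For all integers $1\leq b_1<\dots<b_r=m$, some $j\in\{1,\dots,m\}$ satisfies $b_1+\dots+b_l>cj$, where $b_l$ is the first term with $b_l\geq j$.
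The source below adapts the construction in \cite[Theorem~9]{CKNY}.

Let $\hcX$ be the disjoint union of sets $B_1,\dots,B_m$ with $|B_i|=i$.
Let $\cX$ be the disjoint union of the sets $\cX_i=B_i\times\dots\times B_m$.
Put $\Delta=0$, and let $d(x,\hx)$ be $0$ if $\hx$ is a coordinate of $x$ and $1$ otherwise.
For $L>1$, let $P_X(x)$ be proportional to $\exp(-L^{2i})$ for $x\in\cX_i$, and put $\alpha_j=L^{-2j-1}$.

Let $L\to\infty$.
For $x\in\cX_i$, the power $P_X(x)^{\alpha_j}$ tends to $1$ if $i\leq j$ and to $0$ if $i>j$.
Hence every quantizer $\pi$ satisfies
\[
H_{\alpha_j}(\pi(X))\to\log|S_j|,\quad S_j\eqtri\pi(\cX_1\cup\dots\cup\cX_j).
\]
Some quantizer has $S_j\subseteq B_j$, so $\limsup H_{\alpha_j}^\Delta(X)\leq\log j$.

Now fix any quantizer $\pi$.
For each $j$, the set $\pi(\cX_j)$ contains $B_{i(j)}$ for some $i(j)\geq j$.
Otherwise we could choose an omitted symbol from each of $B_j,\dots,B_m$ and obtain a point of $\cX_j$ with no possible image.
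Put $b_1=i(1)$ and $b_{l+1}=i(b_l+1)$ until $m$ is reached.
If $b_l$ is the first term with $b_l\geq j$, then $S_j$ contains $B_{b_1},\dots,B_{b_l}$.
The bidding bound therefore gives a $j$ with $|S_j|>cj$.
For this $j$ and all large $L$,
\[
H_{\alpha_j}(\pi(X))>H_{\alpha_j}^\Delta(X)+\log c.
\]
There are finitely many quantizers, so one value of $L$ works for all of them.
\hfill\IEEEQED

\end{document}
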